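\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hi}{\hat{\imath}}
\newcommand{\eps}{\epsilon}

\title{Cooperative Multi-agent Bandits with Adversarial Corruptions:\\
A Short Proof by Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem in which $V$ cooperating agents play a $K$-armed stochastic bandit while an adversary corrupts the rewards by an unknown total amount $C$. The main theorem of Liu, Li and Li \cite{LLL} asserts a high probability regret of $O(VC)+\widetilde O(K/\Delta_{\min})$ at communication cost $O(K\log T)$. We give a short, self-contained proof of this guarantee. We measure every gap as a difference of two lower confidence bounds. Only the confidence width of the optimal arm then enters the analysis, and its effect telescopes. This removes the induction on gap estimates, the discounted corruption rate and the case analysis of earlier proofs. Some change to the update rule is necessary: we show that the algorithm printed in \cite{LLL} can suffer regret $\Omega(C\log T)$ with one agent. Our communication bound holds even when every bit is counted.
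\end{abstract}

\section{Introduction}

Agents who face the same multi-armed bandit (MAB) can divide the exploration among themselves, at the price of exchanging messages. If some feedback is corrupted, as with fraudulent clicks or reviews, they must also be able to recover from wrong conclusions. Liu, Li and Li \cite{LLL} asked for nearly centralized regret, little communication and robustness at the same time. Their main result \cite[Theorem 2]{LLL} states that the three are compatible. This paper derives that guarantee from one confidence bound and one telescoping sum.

\subsection{Problem Setting}

We use the model of \cite{LLL}. There are $K\ge2$ arms, $V\le K$ agents and $T\ge 2$ rounds. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$. Round $t$ has three stages.
\begin{itemize}
\item A fresh vector $r^S_v(t)\in[0,1]^K$ of stochastic rewards is drawn for every agent $v$.
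\item Knowing these vectors and the whole past, the adversary replaces them by vectors $r_v(t)\in[0,1]^K$.
\item Using fresh private randomness, agent $v$ picks an arm $i_v(t)$ and sees only $r_{v,i_v(t)}(t)$.
\end{itemize}
Fix an optimal arm $i^*$, which need not be unique. Let $\Delta_i=\mu_{i^*}-\mu_i$, and let $\Delta_{\min}$ be the least positive gap (if there is none, there is no regret). The corruption level and the regret are the random variables
\[
C=\sum_{t=1}^T\sum_{v=1}^V\|r_v(t)-r_v^S(t)\|_\infty,
\qquad
R_T=\sum_{t=1}^T\sum_{v=1}^V\Delta_{i_v(t)} .
\]
Each pair of agents has its own link, without delay, so several exchanges may occur between two rounds. The cost of communication is stated in bits in \cite{LLL}, but the analysis there charges $O(1)$ for a real number or an arm index. We cover both conventions.

\subsection{Related Work}

\textbf{Multi-agent MAB.} The algorithm of \cite{LLL} splits the arms among the agents, fixes the epoch lengths in advance, and moves arms between an active set and a bad set. The later algorithms DRAA \cite{DRAA}, MA-BARBAT \cite{BARBAT} and DeMABAR \cite{DeMABAR} remove the factor $V$ from the corruption term. In all three, every agent reports on all of its arms in every epoch. In our setting this takes order $VK$ numbers per epoch, so these results do not give communication cost $O(K\log T)$.

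\textbf{Stochastic Bandits with Corruption.} The model is due to Lykouris et al.\ \cite{LMP}. Gupta et al.\ \cite{GKT} obtained an additive term $O(KC)$ with BARBAR, which samples each arm in inverse proportion to its squared estimated gap, using only the last epoch's data. Hu and Chen \cite{BARBAT} obtain $O(C)$ in expectation with BARBAT, which has fixed epoch lengths and gives all spare pulls to the empirical best arm. These two papers and \cite{LLL} are the closest to ours, and our sampling scheme is taken from them. BARBAR estimates a gap as the largest lower confidence bound minus the arm's \emph{unpenalized} mean, and \cite{DRAA,BARBAT,DeMABAR} keep this asymmetry. We penalize both terms.

\textbf{Other Ideas Used.} In offline learning it is well known that a pessimistic choice pays only for the uncertainty of the comparator \cite{JYW,Rash}. Our use of the AM--GM inequality is the self-bounding trick, as in \cite{ZS}. Jin and Zhou \cite{JZ} use a different telescoping potential, built from likelihood ratios, to bound expected regret in a corrupted Gaussian model. Our bit-level protocol is a zooming quantizer in the spirit of \cite{BL}; differential coding of estimates is used for multi-player bandits in \cite{Shi}.

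\subsection{Contributions}
\begin{itemize}
\item We show that the algorithm of \cite{LLL} does not satisfy the bound stated for it (Theorem~\ref{thm:lb}). Their theorem must therefore be read as the claim that some algorithm attains these bounds.
\item We prove that claim in full, with high probability and in expectation (Theorem~\ref{thm:main}). The proof tracks one number per epoch and relies on no earlier bandit result.
\item Our algorithm sends $O(V\log T)$ numbers, which is within the budget of \cite{LLL} under their accounting. A short additional argument gives $O(K\log T)$ actual bits.
\end{itemize}

\section{Lower Bound for the Original Algorithm}

We first explain why we change the update rule. The proof of our upper bound does not use this section.

\begin{theorem}\label{thm:lb}
\textbf{(Lower bound)} Let $V=1$, $K=2$ and $\delta\in[1/T,1/2]$. There are an instance with $\Delta_{\min}=1$ and an oblivious adversary with $C=\Theta(\sqrt T)$ for which Algorithm 1 of \cite{LLL} has $R_T=\Omega(C\log T)$ with probability $1-o(1)$ as $T\to\infty$.
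\end{theorem}

\begin{remark}
On this instance \cite[Theorem 2]{LLL} would give $R_T=O(C)$. The cause is that a bad arm keeps the error level of the last epoch $d_i$ in which it was retained, so one attack is paid for again in every later epoch. In Case 1 of the bound on $R(T,\mathcal B)$ in \cite{LLL}, the frozen index $d_i$ is replaced by the current epoch, which loses this cost. Appendix~\ref{app:lb} proves the theorem.
\end{remark}

\section{Our Algorithm}

Algorithm~\ref{alg:main} runs in epochs $\tau=1,\dots,L$, the last of which is cut off at round $T$. Its parameters are
\[
\ell=\ln\frac{4K\log_2T}{\delta},\quad
\lambda=\lceil2^{14}\ell\rceil,\quad
k=\lceil K/V\rceil,\quad
\eps(\tau)=2^{1-\tau},\quad
N(\tau)=\frac{k\lambda}{\eps(\tau)^2}.
\]
Epoch $\tau$ has $N(\tau)$ rounds, so $L$ is deterministic and $L\le\log_2T$. Also $Vk\le2K$. We usually omit the argument $\tau$ and mark quantities of epoch $\tau+1$ by a prime. For example, $\eps'=\eps/2$ and $N'=4N$.

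\begin{algorithm}[ht]
\caption{Cooperative Sampling by Pessimistic Gaps}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$ and confidence $\delta\in(0,1)$.
\State Partition $[K]$ into nonempty blocks $\cK_1,\dots,\cK_V$ of size at most $k$. Set all scores $x_i(1)=0$.
\For{$\tau=1,\dots,L$}
\State \underline{Step 1: Agreement.} The agents find $M=\max_ix_i$ and an arm $\hi$ attaining it.
\State \underline{Step 2: Sampling.} Let $g_i=\max\{\eps,\,M-x_i\}$.
\State Agent $v$ puts mass $\eps^2/(kg_i^2)$ on each $i\in\cK_v$ and adds the leftover mass to $\hi$.
\State It draws $i_v(t)$ from this distribution $p_v$ in each round $t$ of the epoch.
\State \underline{Step 3: Scoring.} For $i\in\cK_v$, agent $v$ sums over the rounds of the epoch and sets
\[
\hat\mu_i=\frac{1}{Np_{v,i}}\sum_t r_{v,i}(t)\,\mathbb I\{i_v(t)=i\},
\qquad
x_i'=\text{the point of $[0,1]$ nearest to }\hat\mu_i-\frac{g_i}{64}.
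\]
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Agreement.} Only Step 1 needs communication. Each agent sends its best arm and that arm's score to a leader, who returns the best pair. This takes at most $4V$ numbers per epoch. The \emph{quantized variant} of Appendix~\ref{app:bits} only approximates the maximum, but it also guarantees $x_{\hi}\ge M$.

\textbf{Sampling.} Since $g_i\ge\eps$, the leftover mass is nonnegative. Since $x_{\hi}\ge M$ and the scores lie in $[0,1]$, we have $g_{\hi}=\eps$ and
\begin{equation}\label{eq:prop}
g_i\le1,\qquad
Np_{v,i}\ge\frac{\lambda}{g_i^2}\quad(i\in\cK_v),\qquad
\sum_{i=1}^Kp_{v,i}\,g_i^2\le|\cK_v|\frac{\eps^2}{k}+\eps^2\le2\eps^2 .
\end{equation}

\textbf{Scoring.} Up to corruption, a score is a lower confidence bound. A rarely sampled arm may get far too low a score. For a suboptimal arm this does no harm, because it only reduces that arm's sampling probability.

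\section{Regret and Communication Analysis}

\begin{theorem}\label{thm:main}
\textbf{(Upper bound)} Algorithm~\ref{alg:main} sends $O(V\log T)$ numbers, and its quantized variant sends $O(K\log T)$ bits. Neither needs to know $C$. Each satisfies, with probability at least $1-\delta$,
\[
R_T\le80\,VC+\frac{32K\lambda\log_2T}{\Delta_{\min}}+\ln\frac2\delta
=O\left(VC+\frac{K\log T\,\log((K\log T)/\delta)}{\Delta_{\min}}\right).
\]
With $\delta=1/(VT)$, each satisfies $\E[R_T]=O\big(V\E[C]+K\log T\log(VT)/\Delta_{\min}\big)$.
\end{theorem}

\begin{remark}
These are the bounds of \cite[Theorem 2]{LLL}, except that the first has no $V$ inside the logarithm. For $V=1$ the corruption term is $O(C)$, as asked for in \cite{GKT}.
\end{remark}

\paragraph{Proof Sketch}
Let $C(\tau)$ be the part of $C$ spent in epoch $\tau$, and let $c=C(\tau)/N(\tau)$. The proof consists of three lemmas, which hold for both variants and are proved in Appendices~\ref{app:conf} and~\ref{app:main}. The first is the confidence bound.

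\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, the following event occurs:
\[
\cE=\big\{\mu_i-g_i/32-c\le x_i'\le\mu_i+c\ \text{ for all $i$ and all $\tau<L$}\big\}.
\]
\end{lemma}

Now let $w=M-x_{i^*}$ be the amount by which the optimal arm trails. The argument rests on the identity
\begin{equation}\label{eq:id}
\Delta_i+w'=(M'-x_i')+(x_i'-\mu_i)+(\mu_{i^*}-x_{i^*}').
\end{equation}
On $\cE$, the last two terms sum to at most $g_{i^*}/32+2c$. The width $g_i$ of arm $i$ does not appear, and $g_{i^*}\le\eps+w$. This gives the second lemma, with slack that we keep for quantization.

\begin{lemma}\label{lem:step}
On $\cE$, there are numbers $w(\tau)\ge0$ with $w(1)\le1$ such that, for all $i$ and all $\tau<L$,
\begin{equation}\label{eq:step}
\Delta_i+w'\le(M'-x_i')+\frac{\eps+w}{4}+5c .
\end{equation}
\end{lemma}

Since $N'=4N$, multiplying \eqref{eq:step} by $N'$ puts $N'w'$ on the left and $Nw$ on the right. The terms in $w$ therefore telescope over the epochs. This bounds the sum of the conditional mean regrets,
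\[
S=\sum_{t=1}^T\sum_{v=1}^V\sum_{i=1}^Kp_{v,i}(\tau_t)\Delta_i,
\qquad\text{where $\tau_t$ is the epoch of round $t$.}
\]

\begin{lemma}\label{lem:tel}
On $\cE$, we have $S\le40\,VC+16K\lambda L/\Delta_{\min}$.
\end{lemma}

Finally, $R_T\le2S+\ln(2/\delta)$ with probability at least $1-\delta/2$, which yields the theorem.

\section{Discussion}

\subsection{Comparison with Earlier Proofs}
The shortest earlier analysis of this kind that we know is that of \cite{GKT}, which treats one agent and gives $O(KC)$. With the asymmetric gap estimate, a lower bound on the new estimate of arm $i$ requires an upper bound on its old estimate. That proof therefore bounds every estimate from above by induction, in terms of a discounted corruption rate. It then derives lower bounds, splits the arm--epoch pairs into three cases, and exchanges a double sum. The argument of \cite{LLL} also uses a discounted rate, and it distinguishes active, bad and reactivated arms. Both papers concentrate clean rewards, corruptions and pull counts separately for each arm and epoch.

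Because of \eqref{eq:id}, we never need an upper bound on the estimated gap of a suboptimal arm. A single inequality, \eqref{eq:step}, bounds the regret of every arm and also records the recovery of the optimal arm. One martingale handles noise and corruption together, and pull counts are not used.

\subsection{Open Questions}
We do not know whether the term $VC$ can be reduced to $C$ with only $O(K\log T)$ bits. A fixed partition seems unsuitable for this, since corrupting the owner of $i^*$ misleads all $V$ agents.

\appendix

\section{Concentration inequality}

We use the following form of Freedman's inequality (compare \cite[Theorem 1]{Bey}).

\begin{lemma}\label{lem:free}
Let $Y_1,\dots,Y_n$ be bounded martingale differences for a filtration $(\mathcal F_j)$. Let $\theta,\beta>0$ be constants with $\theta Y_j\le1$ for all $j$. With probability at least $1-e^{-\beta}$,
\[
\sum_jY_j\le\theta\sum_j\E[Y_j^2\mid\mathcal F_{j-1}]+\frac\beta\theta .
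\]
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $y\le1$, we have $\E[e^{\theta Y_j}\mid\mathcal F_{j-1}]\le\exp(\theta^2\E[Y_j^2\mid\mathcal F_{j-1}])$. Hence $\exp\big(\theta\sum_jY_j-\theta^2\sum_j\E[Y_j^2\mid\mathcal F_{j-1}]\big)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\section{Lower Bound: proof of Theorem~\ref{thm:lb}}\label{app:lb}

In this appendix only, symbols refer to the algorithm of \cite{LLL}. For $V=1$ and $K=2$ it has $\eps(\tau)=2^{1-\tau}/14$ and $N(\tau)=9\log((16\log_4T)/\delta)/\eps(\tau)^2$; like its authors, we ignore rounding. Its rules are as follows.
\begin{itemize}
\item A bad arm $i$ is drawn with probability $\eps(\tau)^2/(3\eps(d_i)^2)$, where $d_i$ is the last epoch at whose end it was retained. The active arms share the remaining probability equally.
\item The estimate $\hat\mu_i$ is the reward collected from arm $i$ in the epoch, divided by its expected number of pulls.
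\item A bad arm $i$ is a candidate for reactivation if $\max_{j\text{ active}}\hat\mu_j-\hat\mu_i<4\eps(d_i)$. Otherwise it stays bad.
\item When there is no candidate, an active arm $i$ becomes bad exactly if $\max_{j\text{ active}}\hat\mu_j+2\eps(\tau)-\hat\mu_i>14\eps(\tau)$.
\end{itemize}

Let arm $1$ always pay $1$ and arm $2$ always pay $0$. Let $d$ be the first epoch with $N(d)\ge\sqrt T$. For large $T$ we have $d\ge2$ and $N(d)<4\sqrt T$, and there are $J=\Omega(\log T)$ complete epochs after epoch $d+1$. The adversary sets the reward of arm $1$ to $0$ in epochs $1,\dots,d$ and then stops. Thus $N(d)\le C\le\frac43N(d)$. All estimates in these epochs are $0$, so both arms stay active and $d_2=d$.

Call a later complete epoch \emph{typical} if each arm gets at least half of its expected number of pulls. In a typical epoch, $\hat\mu_1\ge1/2$ and $\hat\mu_2=0$. Both $14\eps(d+1)$ and $4\eps(d)$ are less than $1/2$. Hence, as long as the epochs are typical, arm $1$ stays active, while arm $2$ becomes bad after epoch $d+1$ and stays bad with $d_2=d$. Its expected number of pulls is then $N(d)/3$ in every later epoch.

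Along this trajectory, all expected counts after epoch $d$ are at least $\sqrt T/3$. By the Chernoff bound, a first atypical epoch occurs with probability $O(e^{-\sqrt T/24}\log T)$. Otherwise $R_T\ge JN(d)/6\ge JC/8$. \qed

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Fix $\tau<L$ and $i\in\cK_v$, and condition on the history before epoch $\tau$. This fixes $p=p_{v,i}$ and $g=g_i$. For each round $t$ of the epoch, let
\[
Y_t=r_{v,i}(t)\Big(\frac{\mathbb I\{i_v(t)=i\}}{p}-1\Big)+\big(r^S_{v,i}(t)-\mu_i\big).
\]
Given the past and all reward vectors of round $t$, the second summand is fixed, while the first has mean $0$ and second moment at most $1/p-1$. Given only the past, the second summand has mean $0$, and its square is at most $1$. So the $Y_t$ are martingale differences with conditional second moment at most $1/p$, and $|Y_t|\le2/p$.

Apply Lemma~\ref{lem:free} to $\pm Y_t$ with $\theta=pg/128$ and $\beta=\ell$, which is allowed since $g\le1$. By \eqref{eq:prop}, $Np\ge2^{14}\ell/g^2$. So with probability at least $1-2e^{-\ell}$,
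\[
\frac1N\Big|\sum_tY_t\Big|\le\frac{g}{128}+\frac{128\,\ell}{Npg}\le\frac g{64}.
\]
Since $N(\hat\mu_i-\mu_i)=\sum_tY_t+\sum_t\big(r_{v,i}(t)-r^S_{v,i}(t)\big)$, this gives $|\hat\mu_i-\mu_i|\le g/64+c$. Hence $\hat\mu_i-g/64$ lies in $[\mu_i-g/32-c,\ \mu_i+c]$. Projection onto $[0,1]$ moves it towards $\mu_i$ without passing it, so $x_i'$ lies in the same interval. The total failure probability is at most $2KLe^{-\ell}\le\delta/2$. \qed

\section{Regret and Communication: proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Technical lemmas for regret bound}

\begin{proof}[Proof of Lemma~\ref{lem:step} for Algorithm~\ref{alg:main}]
Take $w=M-x_{i^*}\ge0$, so that $w(1)=0$ and $g_{i^*}\le\eps+w$. By \eqref{eq:id} and $\cE$, we have $\Delta_i+w'\le(M'-x_i')+(\eps+w)/32+2c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tel}]
Let $z=\max\{w-\eps,0\}$, and define $B(1)=0$ and $B'=z/4-z'+5c$. Since $N'=4N$ and $z(1)=0$,
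\begin{equation}\label{eq:sum}
\sum_{\tau=1}^LN(\tau)B(\tau)=\sum_{\tau<L}\big(Nz-N'z'+20\,C(\tau)\big)\le20\,C .
\end{equation}
As $(\eps+w)/4\le\eps'+z/4$, inequality \eqref{eq:step} gives
\[
\Delta_i+w'\le(M'-x_i')+\eps'+z/4+5c .
\]
For $i=\hi'$ we have $M'-x_i'\le0$, so $w'-\eps'\le z/4+5c$. The right side is nonnegative, so $z'\le z/4+5c$, that is, $B'\ge0$. For any $i$, the same display and $z'\le w'$ give $\Delta_i\le2g_i'+B'$. In the first epoch, $B=0$ and $\Delta_i\le1=g_i$. Thus, in every epoch,
\[
B\ge0\qquad\text{and}\qquad\Delta_i\le2g_i+B\quad\text{for all }i.
\]
If $\Delta_i>0$, then $2g_i\le\Delta_i/2+2g_i^2/\Delta_i$ by AM--GM, and therefore
\[
\Delta_i\le\frac{4g_i^2}{\Delta_{\min}}+2B .
\]
This also holds when $\Delta_i=0$, because $B\ge0$. Average it over $p_v$ using \eqref{eq:prop}, and sum over agents and rounds. Each epoch has at most $N$ rounds, so \eqref{eq:sum} yields
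\[
S\le\sum_{\tau=1}^LVN\Big(\frac{8\eps^2}{\Delta_{\min}}+2B\Big)
\le\frac{8Vk\lambda L}{\Delta_{\min}}+40\,VC
\le\frac{16K\lambda L}{\Delta_{\min}}+40\,VC .\qedhere
\]
\end{proof}

\subsection{Proof of regret bound}

Reveal the $VT$ pulls one at a time, round by round. Given the past, the draws within a round are independent. So the variables $\Delta_{i_v(t)}-\sum_ip_{v,i}(\tau_t)\Delta_i$ are martingale differences, and their sum is $R_T-S$. Because $\Delta_i\in[0,1]$, they are at most $1$ and their conditional second moments sum to at most $S$. Lemma~\ref{lem:free} with $\theta=1$ gives $R_T\le2S+\ln(2/\delta)$ with probability at least $1-\delta/2$. Together with Lemmas~\ref{lem:conf} and~\ref{lem:tel} and $L\le\log_2T$, this proves the high probability bound.

\subsection{Expected regret}

We always have $R_T\le VT$. If $K>VT$, this already proves the claim. Otherwise, with $\delta=1/(VT)$, we have $\lambda=O(\log(VT))$, and the failure event adds at most $1$ to $\E[R_T]$.

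\subsection{Communication analysis}\label{app:bits}

Algorithm~\ref{alg:main} sends at most $4VL\le4K\log_2T$ numbers. This completes the proof under the accounting of \cite{LLL}. The rest of this subsection is needed only to count actual bits.

\textbf{The quantized variant.} The agents share $M$ and a step size $s$, starting from $M(1)=0$, $s(1)=1$ and $\hi(1)=1$. They carry out Step 1 of epoch $\tau+1$ as follows, where $y_v=\max_{i\in\cK_v}x_i'$ and initially $u=s/64$.
\begin{enumerate}
\item Agent $v$ sends the leader the integer $q_v=\lfloor(y_v-M)/u\rfloor$, truncated to $[-65,65]$. The leader returns $q=\max_vq_v$.
\item If $|q|=65$, everyone doubles $u$ and repeats item 1.
\item Otherwise they set $s'=u$ and $M'=M+qu$. The leader signals one agent with $q_v=q$. That agent picks an arm $\hi'\in\cK_v$ of score $y_v$ and sends its position in $\cK_v$ to every other agent, using $k$ bits.
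\end{enumerate}
Let $X=\max_ix_i'$. Then $q$ is the truncation of $\lfloor(X-M)/u\rfloor$, so $u$ is doubled only if $|X-M|>64u$. Hence the loop ends, and
\begin{equation}\label{eq:quant}
M'\le x'_{\hi'}\le X<M'+s',\qquad s'\le\tfrac1{32}\max\{s,|X-M|\}.
\end{equation}

\textbf{Cost.} By \eqref{eq:quant}, the bounds $s\le1$ and $|M|\le1$ pass from each epoch to the next. If there are $D$ doublings in the whole run, then $s(L)=2^D64^{-(L-1)}\le1$, so $D\le6L$. Item 1 is therefore run at most $7L$ times, at no more than $16V$ bits each time. Item 3 costs at most $1+Vk\le1+2K$ bits per epoch. The total is $O(K\log T)$ bits on every run.

\textbf{Regret.} By \eqref{eq:quant}, we still have $x_{\hi}\ge M$ in every epoch. The exact maximum was used only in the proof of Lemma~\ref{lem:step}, so only that proof has to be replaced.

\begin{proof}[Proof of Lemma~\ref{lem:step} for the quantized variant]
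Take $w=\max\{M-x_{i^*},\,|M-\mu_{i^*}|,\,s\}$, so that $w(1)=1$ and $g_{i^*}\le\eps+w$. Put $a=(\eps+w)/32+c$. On $\cE$,
\[
\mu_{i^*}-a\le x_{i^*}'\le X\le\mu_{i^*}+a .
\]
With \eqref{eq:quant}, this gives $s'\le(w+a)/32$, $M'-x'_{i^*}\le2a$ and $|M'-\mu_{i^*}|\le a+s'$. Therefore
\[
w'\le2a+s',\qquad
\Delta_i-(M'-x_i')=(\mu_{i^*}-M')+(x_i'-\mu_i)\le2a+s'.
\]
Adding these bounds proves \eqref{eq:step}, since $4a+2s'\le5a+w/16\le(\eps+w)/4+5c$.
\end{proof}

\end{document}
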